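# Efficient Inference For Covariate Effects in Noisy Matrix Completion Under Minimal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on covariate effects in a partially observed $n\times m$ matrix that is the sum of a regression part, a latent part and noise. Let $\alpha_n$ be the observation rate. Ma, Niu, Zhang and Zhu (2024) obtained an asymptotic linear representation of the estimated coefficients when the latent part has fixed rank and $(n\wedge m)\alpha_n^2$ grows polynomially. We show that, when $\alpha_n\to0$, the only sampling condition needed for efficient inference is $n\alpha_n\to\infty$. This condition is necessary even for consistency. The number of columns is arbitrary, and the expected number of observations per row may stay bounded. The latent part may have infinite rank, and the observation probabilities are unknown functions of row covariates and column characteristics. Our estimator is computed by convex programming. It is asymptotically equivalent to an oracle generalized least squares estimator and attains a local minimax bound. We also justify a multiplier bootstrap for simultaneous inference with polylogarithmically many observations per column.

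## 1 Introduction

Rating platforms and large surveys produce matrices in which almost all entries are missing and each row comes with observed characteristics. Besides predicting the missing entries, one often wants to know how these characteristics affect each column, for instance how the rating of a product varies with the age of the customer. Such data are frequently unbalanced. A product may collect hundreds of ratings while a typical customer gives two or three.

We work with the model
$$Y=X\beta'+\Gamma+\varepsilon, \tag{1}$$
where $X\in\mathbb R^{n\times d}$ is observed, $\beta=(\beta_1,\dots,\beta_m)'$ is unknown, and $\Gamma$ is driven by latent variables. The entry $Y_{ij}$ is observed when $\xi_{ij}=1$, which has probability of order $\alpha_n$. Mao et al. (2019) studied estimation in this model, and Ma et al. (2024) developed inference. Let $\Gamma$ have fixed rank and let $P(\xi_{ij}=1\mid X_i)=\pi_i$ follow a logistic model. Theorem 1 of Ma et al. states that the error of their iterative least squares (LS) estimator of $\beta_j$ equals
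$$n^{-1}(E\pi_iX_iX_i')^{-1}\sum_{i=1}^nX_i(\xi_{ij}\varepsilon_{ij}+\pi_i\Gamma_{ij}) \tag{2}$$
up to a uniform remainder of order $(n^{-1}+m^{-1})\alpha_n^{-3/2}n^{1/q}$, with $q$ arbitrarily large. This improves on ordinary LS, whose expansion has $\xi_{ij}\Gamma_{ij}$ in place of $\pi_i\Gamma_{ij}$. The theorem requires, for some $\varrho>0$,
$$n^{1/2}\log(m+n)\lesssim m\lesssim n^2,\qquad (n\wedge m)\alpha_n^2\gg(n\vee m)^{\varrho}. \tag{3}$$
Its remainder bound is smaller than the standard error only if each row has many more than $n^{1/2}$ observations.

Without covariates, inference is available at polylogarithmic sampling rates (Chen et al., 2019; Xia and Yuan, 2021). Chernozhukov et al. (2023) allow approximately low-rank matrices. Recently, Huang and Gu (2026) obtained oracle expansions and a multiplier bootstrap for generalized factor models with column intercepts. They assume uniform sampling, $(n\wedge m)\alpha_n\gg\log(n\vee m)$ and a signal strength condition. All these results recover the latent factors of the rows, so they need $m\alpha_n\to\infty$. For bounded $m\alpha_n$, Cao et al. (2023) and Zhang et al. (2026) estimate the second moment matrix of low-rank data, but do not treat inference on regression coefficients.

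We do not estimate latent factors, and this lets us remove the restrictions on the rows and on the rank. Our results are as follows.

1. If $\alpha_n\to0$ and $n\alpha_n\to\infty$, however slowly, our estimator of $\beta_j$ is equivalent to the generalized least squares (GLS) estimator of an oracle (Theorem 1). The oracle knows the covariance structure and all other coefficients. There is no condition on $m$, on the rank or spectrum of $\Gamma$, or on smoothness.
2. If also $m\alpha_n\to\infty$, the representation reduces to (2) under constant noise variance (Theorem 2). Under one more assumption this includes nonvanishing $\alpha_n$. Thus (3) is replaced by $(n\wedge m)\alpha_n\to\infty$.
3. The variance in Theorem 1 is optimal, and $n\alpha_n\to\infty$ is necessary (Theorem 3). For bounded $m\alpha_n$, the optimal variance is in general strictly larger than that of (2).
4. Simultaneous inference is valid when $n\alpha_n\ge\log^{13}(nm)$, for every value of $m\alpha_n$ (Theorem 4).

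Several ingredients come from earlier work. Borrowing information across regressions with correlated errors is the idea of Zellner (1962), and adaptive GLS with nonparametric weights was studied by Robinson (1987). Fisch et al. (2026) use matrix completion to build control variates for mean scores. The analysis of max-norm and semidefinite constraints through Grothendieck's inequality follows Srebro and Shraibman (2005), Cai and Zhou (2016) and Guédon and Vershynin (2016). Our validation loss is the Gaussian score matching loss of Hyvärinen (2005). To our knowledge, the new point is that the efficient weights can be learned under $n\alpha_n\to\infty$ alone, simultaneously for all row sparsities and all ranks.

Section 2 gives the model and the estimator, and Section 3 their asymptotic theory. Section 4 gives the efficiency bound, Section 5 the bootstrap, and Section 6 concludes. All proofs are in the Appendix.

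**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite (PSD) order. The $j$th unit vector is $e_j$, and $\vartheta(l)$ is the $l$th entry of a vector $\vartheta$. Limits are taken as $n\to\infty$, with $d$ fixed and $m=m_n\ge1$ arbitrary. We put $N=n\alpha_n$.

## 2 Model and Estimation

### 2.1 The Model

Row $i$ has covariates $X_i$ and a latent variable $L_i$. Column $j$ has a latent variable $F_j$, and $F=(F_1,\dots,F_m)$. In (1) we let
$$\Gamma_{ij}=g(X_i,L_i,F_j),\qquad \varepsilon_{ij}=h(X_i,L_i,F_j,\zeta_{ij}),\qquad \xi_{ij}=1\{v_{ij}\le\pi_{ij}\},$$
where $\pi_{ij}=\pi_n(X_i,F_j)$ and $\zeta_{ij},v_{ij}$ are uniform on $[0,1]$. The functions $g$, $h$ and $\pi_n$ are measurable and unknown. The low-rank model is the case $g=L_i'F_j$.

Let $U=\Gamma+\varepsilon$, with rows $U_i\in\mathbb R^m$, and let $\sigma_{ij}^2=E(\varepsilon_{ij}^2\mid X_i,F_j)$. Let $K(x)$ be the covariance matrix of the $i$th row of $\Gamma$ given $X_i=x$ and $F$. Under Assumption 1 below,
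$$\Sigma_i:=E(U_iU_i'\mid X_i,F)=K(X_i)+\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{im}^2).$$

Put $\Xi=(\xi_{ij})$, $S_i=\{l:\xi_{il}=1\}$, $S_{ij}=S_i\setminus\{j\}$ and $s_{ij}=|S_{ij}|$. For an $m\times m$ matrix $A$, let $A[ij]$ be its principal submatrix on $\{j\}\cup S_{ij}$. Vectors indexed by this set are extended by zeros. Define
$$\theta_{ij}=\Sigma_i[ij]^{-1}e_j,\qquad w_{ij}=\theta_{ij}(j).$$
Then $\theta_{ij}'U_i=w_{ij}(U_{ij}-P_{ij})$, where $P_{ij}$ is the best linear predictor of $U_{ij}$ from $(U_{il})_{l\in S_{ij}}$ given $(X,\Xi,F)$. Its error variance is $1/w_{ij}$, and
$$1/\Sigma_{i,jj}\le w_{ij}\le1/\sigma_{ij}^2. \tag{4}$$

An oracle who knows every $\Sigma_i$ and every $\beta_l$, $l\ne j$, can compute the GLS estimator $\beta_j^o$. It satisfies
$$\beta_j^o-\beta_j=J_j^{-1}\sum_{i=1}^n\xi_{ij}X_i\theta_{ij}'U_i,\qquad J_j=\sum_{i=1}^n\xi_{ij}w_{ij}X_iX_i'.$$

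### 2.2 The Estimation Procedure

Split the rows into fixed sets $I_1,I_2,I_3$ with $|I_1|=|I_2|=n_0=\lceil n/\sqrt N\rceil$. Thus $I_3$ contains all but a vanishing fraction of them. Choose an integer $T=T_n$ with $1\le T\le\log N$.

#### 2.2.1 Initial Estimators

Within each of the three sets, regress the observed responses of each column on the covariates. Denote the residuals by $\hat U_{il}$, $l\in S_i$. They are well defined even if the design is singular. Let $\hat\beta_j$ be the LS coefficient from $I_3$, and let $Q_j=\sum_{i\in I_3}\xi_{ij}X_iX_i'$.

For a set $S$ of columns, define
$$\langle A,B\rangle_S=\sum_{l\in S}A_{ll}B_{ll}+\frac1{|S|}\sum_{l,l'\in S}A_{ll'}B_{ll'},\qquad \|A\|_S^2=\langle A,A\rangle_S,$$
with value zero if $S$ is empty. Divide $[-T,T)^d$ into cubes of side $1/T$. We call these cubes and the complement of $[-T,T)^d$ *cells*. Let $\mathcal C$ be the set of maps $x\mapsto A(x)$ that are constant on cells and whose values are PSD $m\times m$ matrices with diagonal entries at most $T$. Set
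$$\hat\Sigma(\cdot)=\arg\min_{A\in\mathcal C}\sum_{i\in I_1}\|A(X_i)-\hat U_i\hat U_i'\|_{S_i}^2. \tag{5}$$
This is one convex program per cell. In each cell we take the minimizer of smallest Frobenius norm.

#### 2.2.2 The One-Step GLS Estimators

Let $D_{ij}$ be the diagonal matrix on $\{j\}\cup S_{ij}$ with entry $1$ at $j$ and entry $s_{ij}$ elsewhere. For $t=1,\dots,T$, put
$$\hat\theta_{ij}^{\,t}=\{\hat\Sigma(X_i)[ij]+D_{ij}/t\}^{-1}e_j .$$
Let $\hat t$ be the smallest minimizer of
$$\sum_{i\in I_2}\|X_i\|^2\sum_{j\in S_i}\big\{(\hat\theta_{ij}^{\,t\,\prime}\hat U_i)^2-2\hat\theta_{ij}^{\,t}(j)\big\}. \tag{6}$$
With $\hat\theta_{ij}=\hat\theta_{ij}^{\,\hat t}$ and $\hat w_{ij}=\hat\theta_{ij}(j)$, our estimator is
$$\tilde\beta_j=\hat\beta_j+\hat J_j^{-1}\sum_{i\in I_3}\xi_{ij}X_i\hat\theta_{ij}'\hat U_i,\qquad \hat J_j=\sum_{i\in I_3}\xi_{ij}\hat w_{ij}X_iX_i'. \tag{7}$$
It is defined whenever $Q_j$ is invertible. Neither a rank nor a propensity score is estimated.

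## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 1.**

i) Each of the families $\{(X_i,L_i)\}$, $\{F_j\}$, $\{\zeta_{ij}\}$ and $\{v_{ij}\}$ is i.i.d., and the four families are independent. The latent variables take values in standard Borel spaces. These laws and the functions $g,h$ do not depend on $n$.

ii) $E(\Gamma_{ij}\mid X_i,F_j)=0$, $E(\varepsilon_{ij}\mid X_i,L_i,F_j)=0$, and $\sigma_{ij}^2\ge\sigma_0^2$ for a constant $\sigma_0>0$.

iii) The first entry of $X_i$ is one, and $EX_iX_i'$ is positive definite. All moments of $\|X_i\|$ and $U_{ij}$ are finite.

iv) $\alpha_n\le1$ and $\alpha_n/p(x)\le\pi_n(x,f)\le\alpha_np(x)$, for a function $p\ge1$ such that all moments of $p(X_i)$ are finite.

v) $N=n\alpha_n\to\infty$.

**Remark (Comments about Assumption 1).** The logistic model of Ma et al. (2024) is $\pi_i=\alpha_ne^{X_i'\gamma}/(1+\alpha_ne^{X_i'\gamma})$ with sub-Gaussian $X_i$. It satisfies (iv) with $p(x)=2e^{|x'\gamma|}$. Our assumption also permits bounded column characteristics in the logistic index, and a latent matrix of high rank. Ma et al. leave both extensions open. We ask for slightly more in two respects. The errors are generated by a common function $h$, although their variance may depend on $(X_i,L_i,F_j)$. We also use a variance lower bound throughout, whereas they impose one only for the bootstrap.

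The next assumption is used only to cover nonvanishing $\alpha_n$ in Theorem 2.

**Assumption 2.** $\pi_n(x,f)$ does not depend on $f$, and $K(x_1)\preceq p(x_1)p(x_2)K(x_2)$ for all $x_1,x_2$.

The second part holds if $\Gamma_{ij}=g(L_i,F_j)$ with $L_i$ independent of $X_i$. It also holds if $\Gamma_{ij}=L_i'F_j$ and the eigenvalues of $\operatorname{cov}(L_i\mid X_i=x)$ lie in $[1/p(x),p(x)]$.

### 3.2 Asymptotic Representations

**Theorem 1.** *Let Assumption 1 hold, with $\alpha_n\to0$, $T\to\infty$ and $\alpha_nT^2\to0$. Then, for each column $j$,*
$$\tilde\beta_j-\beta_j=J_j^{-1}\sum_{i=1}^n\xi_{ij}w_{ij}X_i(U_{ij}-P_{ij})+o_P(N^{-1/2}),$$
*that is, $\tilde\beta_j-\beta_j^o=o_P(N^{-1/2})$. Moreover, $J_j/N$ and its inverse are $O_P(1)$, $\hat J_j-J_j=o_P(N)$, and*
$$\hat J_j^{1/2}(\tilde\beta_j-\beta_j)\xrightarrow{d}\mathcal N(0,I_d).$$
*These statements hold uniformly in $\beta\in\mathbb R^{m\times d}$.*

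**Theorem 2.** *Let Assumption 1 hold and $m\alpha_n\to\infty$. Suppose either that the conditions of Theorem 1 hold, or that Assumption 2 holds with $T\to\infty$ and $T\le\log(m\alpha_n)$. Then, for each column $j$,*
$$\begin{aligned}\tilde\beta_j-\beta_j={}&n^{-1}\{E(\pi_{ij}\sigma_{ij}^{-2}X_iX_i'\mid F_j)\}^{-1}\sum_{i=1}^n\xi_{ij}\sigma_{ij}^{-2}X_i\varepsilon_{ij}\\&+n^{-1}\{E(\pi_{ij}X_iX_i'\mid F_j)\}^{-1}\sum_{i=1}^n\pi_{ij}X_i\Gamma_{ij}+o_P(N^{-1/2}).\end{aligned}$$

**Remark.** If $\sigma_{ij}$ is constant and $\pi_{ij}=\pi_i$, the leading terms in Theorem 2 are exactly (2). For a square matrix, the required number of observations per column falls from $n^{1/2+\epsilon}$ to any diverging sequence. If $\sigma_{ij}$ varies with $X_i$, the noise term is optimally weighted, unlike that in (2).

**Remark.** Theorem 1 applies with $T=1\vee\lfloor\log(N\wedge\alpha_n^{-1})\rfloor$, and $\alpha_n$ need not be known. In $n_0$ and $T$, replace it by the observed fraction of entries, rounded down to a power of two. By Chebyshev's inequality, with probability tending to one this takes one of boundedly many deterministic values of order $\alpha_n$. Each of them satisfies Assumption 1(iv) after $p$ is multiplied by a constant. Since $\beta_j^o$ and $J_j$ do not depend on the choice, Theorem 1 continues to hold.

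When $m\alpha_n$ is bounded, $\Gamma_{ij}$ cannot in general be estimated consistently. Missing entries can still be predicted as well as by the oracle linear predictor. For $i\in I_3$, put $\tilde\Gamma_{ij}=-\hat w_{ij}^{-1}\sum_{l\in S_{ij}}\hat\theta_{ij}(l)\hat U_{il}$.

**Corollary 1.** *Under the conditions of Theorem 1, $\tilde\Gamma_{ij}-P_{ij}=o_P(1)$ and $\hat w_{ij}/w_{ij}=1+o_P(1)$. If $U_i$ is Gaussian given $(X_i,F)$, then*
$$\hat w_{ij}^{1/2}(Y_{ij}-X_i'\tilde\beta_j-\tilde\Gamma_{ij})\xrightarrow{d}\mathcal N(0,1).$$

## 4 The Efficiency Bound

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let Assumption 1(i)–(iv) hold.*

*(a) Given $(X,\Xi,F)$ with $J_j$ invertible, every linear unbiased estimator of $\beta_j$ has covariance matrix at least $J_j^{-1}$.*

*(b) Let $N\to\infty$ and let $U_i$ be Gaussian given $(X_i,F)$. Let $\check\beta_j$ be any estimator, possibly using $F$, the $\Sigma_i$ and $(\beta_l)_{l\ne j}$. For all $a\ne0$, $b\in\mathbb R^d$, $z>0$ and $\rho_n\to\infty$,*
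$$\limsup_n\ \inf_{\|\beta_j-b\|\le\rho_n/\sqrt N}P\big\{|a'(\check\beta_j-\beta_j)|\le z(a'J_j^{-1}a)^{1/2}\big\}\le2\Phi(z)-1 .$$
*Under the conditions of Theorem 1, $\tilde\beta_j$ attains this bound.*

*(c) If $n\alpha_n$ is bounded, no estimator is consistent at two different values of $\beta_j$, the other coefficients being fixed.*

**Remark.** Take $X_i=1$, $\pi_{ij}=\alpha_n\to0$ and $\Gamma_{ij}=L_iF_j$, with $F_j=\pm1$, $L_i\sim\mathcal N(0,\lambda)$, $\lambda>0$, and independent standard normal errors. Then $1/w_{ij}=1+\lambda/(1+\lambda s_{ij})$. If $m\alpha_n\to\kappa<\infty$, the limiting variance of $\sqrt N(\tilde\beta_j-\beta_j)$ is
$$V(\kappa)=\Big\{E\,\frac{1+\lambda s}{1+\lambda+\lambda s}\Big\}^{-1},\qquad s\sim\text{Poisson}(\kappa).$$
This decreases from the ordinary LS variance $1+\lambda$ at $\kappa=0$ towards the variance $1$ of (2). Since $V(\kappa)>1$, Theorem 3(b) shows that no estimator can satisfy (2) locally uniformly in $\beta_j$ here. The condition $m\alpha_n\to\infty$ in Theorem 2 therefore cannot be dropped.

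The gain over ordinary LS can be large even for very sparse rows. With one observation per row on average, $V(1)\le\{E\,s/(s+1)\}^{-1}=e$ for every $\lambda$.

## 5 Bootstrap Inference of $\beta$

Let $\mathcal A$ be a nonrandom set of pairs $(j,a)$, where $j$ is a column and $a\in\mathbb R^d$ is a unit vector. We test
$$H_0:\ a'\beta_j=b_{j,a}\quad\text{for all }(j,a)\in\mathcal A .$$
Define $G_{jl}=\sum_{k\in I_3}\xi_{kj}\hat\theta_{kj}(l)X_kX_k'$ and
$$\Psi_{ijl}=\hat J_j^{-1}\big\{\xi_{ij}\hat\theta_{ij}(l)I_d-1\{l\ne j\}G_{jl}Q_l^{-1}\big\}X_i .$$
When all $Q_l$ are invertible, substituting the LS residuals in (7) gives, for all $j$ at once,
$$\tilde\beta_j-\beta_j=\sum_{i\in I_3}\omega_{ij},\qquad\omega_{ij}=\sum_{l\in S_i}\Psi_{ijl}U_{il}. \tag{8}$$
This representation has no remainder, and its coefficients do not involve the responses in $I_3$.

Let $\hat\omega_{ij}=\sum_{l\in S_i}\Psi_{ijl}\hat U_{il}$ and $\hat\tau_{j,a}^2=\sum_{i\in I_3}(a'\hat\omega_{ij})^2$. With i.i.d. standard normal multipliers $\iota_i$ independent of the data, put
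$$W=\max_{(j,a)\in\mathcal A}\frac{|a'\tilde\beta_j-b_{j,a}|}{\hat\tau_{j,a}},\qquad W^*=\max_{(j,a)\in\mathcal A}\frac{|\sum_{i\in I_3}\iota_ia'\hat\omega_{ij}|}{\hat\tau_{j,a}}.$$
Let $\mathcal Q(u)$ be the $u$-quantile of $W^*$ given the data.

**Assumption 3.**

i) $E\exp(c\|X_i\|^2)+E\exp(c|U_{ij}|)<\infty$ for some $c>0$.

ii) $\log|\mathcal A|\lesssim\log(nm)$ and $N\gg T^8\log^{12}(nm)$.

**Theorem 4.** *Let Assumptions 1 and 3 hold. Under $H_0$, $P\{W>\mathcal Q(1-u)\}=u+o(1)$ for every $u\in(0,1)$.*

Since $T\le\log N$, the last condition holds if $n\alpha_n\ge\log^{13}(nm)$. Theorem 4 needs neither $\alpha_n\to0$ nor any lower bound on $m\alpha_n$.

## 6 Conclusion

In sparse matrix completion, efficient inference on a column of covariate effects is possible as soon as that column receives a diverging number of observations. The number of observations per row affects the size of the optimal variance, but not whether it can be attained. Low rank plays no role.

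The results concern the estimator (7), not iterative LS. The remainders in Theorems 1 and 2 are controlled column by column and without a rate, and uniformity over columns is supplied by (8) and Theorem 4. Efficiency is proved only for $\alpha_n\to0$, and we do not give confidence intervals for $\Gamma_{ij}$. The logarithmic exponent in Assumption 3 has not been optimized.

# Appendix

Section A collects preliminary facts. Section B proves that the estimated weights are consistent. Sections C, D and E prove the results of Sections 3, 4 and 5, respectively.

## A Notations and Preliminary Results

Assumption 1 holds unless stated otherwise. Write $\alpha=\alpha_n$ and $N_0=n_0\alpha\ge\sqrt N$. Every power of $T$ is $o(N_0^c)$ for every $c>0$. The theorems can be checked along subsequences, so we assume that $m\alpha$ has a limit in $[0,\infty]$.

Let $\mathcal T$ be generated by $F$ and all variables in the rows $I_1\cup I_2$, and let $\mathcal G=\sigma(\mathcal T,X,\Xi)$. The rows in $I_3$ are i.i.d. given $\mathcal T$. Given $\mathcal G$, the vectors $U_i$, $i\in I_3$, are independent and centered with covariances $\Sigma_i\succeq\sigma_0^2I_m$, and all $\hat\theta_{ij}$ are fixed. Write $\|\vartheta\|_i^2=\vartheta'\Sigma_i\vartheta$.

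For $i\in I_3$ and a column $j$, define
$$E^\circ Z=\alpha^{-1}E(\xi_{ij}Z),\qquad\operatorname{av}_{ij}(z_l)=s_{ij}^{-1}\sum_{l\in S_{ij}}z_l,$$
where an empty average is zero. If $Z\ge0$ does not involve $v_{ij}$, then
$$E\{Z/p(X_i)\}\le E^\circ Z\le E\{p(X_i)Z\}. \tag{9}$$
In particular, products of powers of $\|X_i\|$, $p(X_i)$, $|U_{ij}|$ and $\Sigma_{i,jj}$ have bounded $E^\circ$-expectations.

The residuals depend on $Y$ only through $U$. Hence nothing below depends on $\beta$, which gives the uniformity in Theorem 1. The procedure also commutes with permutations of the columns. For $z_l\ge0$ we have
$$\sum_{j\in S_i}\operatorname{av}_{ij}(z_l)\le\sum_{l\in S_i}z_l,\qquad\text{and hence}\qquad E^\circ\operatorname{av}_{ij}(z_l)\le E^\circ z_j \tag{10}$$
whenever $(z_l,\xi_{il})_{l\le m}$ is exchangeable.

For a symmetric matrix $A$, put $\tilde A=D_{ij}^{-1/2}A[ij]D_{ij}^{-1/2}$. If $A$ is PSD, $t\ge1$ and $\vartheta=(A[ij]+D_{ij}/t)^{-1}e_j$, then
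$$D_{ij}^{1/2}\vartheta=(\tilde A+I/t)^{-1}e_j,\qquad\vartheta'D_{ij}\vartheta\le t^2. \tag{11}$$
The Cauchy–Schwarz inequality then gives
$$\Big(\sum_l|\vartheta(l)z_l|\Big)^2\le t^2\{z_j^2+\operatorname{av}_{ij}(z_l^2)\},\qquad\sum_{l\ne j}|\vartheta(l)|\le t,\qquad\frac1{A_{jj}+1}\le\vartheta(j)\le t. \tag{12}$$
Finally, a binomial variable $B$ with parameters $(k,q)$ satisfies
$$E(1+B)^{-1}\le\{(k+1)q\}^{-1}. \tag{13}$$

**Lemma 1.** *(a) For $I\in\{I_1,I_2,I_3\}$ and each $l$,*
$$E\sum_{i\in I}\xi_{il}\|X_i\|^2(\hat U_{il}-U_{il})^2\lesssim(|I|\alpha)^{3/4}.$$
*(b) There are $c_0,c>0$ with the following property. Let $\chi_l=1\{Q_l\succeq c_0NI_d\}$. For large $n$, the probability of $\chi_l=0$, given $F$ and any one row, is at most $de^{-cN}$.*

**Proof.** (a) On the observed rows of $I$, $U_{\cdot l}-\hat U_{\cdot l}=HU_{\cdot l}$, where $H$ is an orthogonal projection of rank at most $d$. Since $\sum_iH_{ii}^2\le d$,
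$$E(\|HU_{\cdot l}\|^2\mid X,\Xi,F)=\sum_iH_{ii}\Sigma_{i,ll}\le\Big(d\sum_{i\in I}\xi_{il}\Sigma_{i,ll}^2\Big)^{1/2}.$$
Also, $\max_{i\in I}\xi_{il}\|X_i\|^2\le(\sum_{i\in I}\xi_{il}\|X_i\|^8)^{1/4}$. Both sums have expectation $O(|I|\alpha)$, and Hölder's inequality gives the claim.

(b) Choose $R$ such that $E[X_iX_i'1\{\|X_i\|\le R\}/p(X_i)]$ is positive definite. Deleting the given row and all rows with $\|X_i\|>R$ only decreases $Q_l$. What remains is a sum of conditionally independent PSD matrices of norm at most $R^2$, whose mean has smallest eigenvalue $\mu\gtrsim N$. By the matrix Chernoff bound (Tropp, 2012), its smallest eigenvalue is below $\mu/2$ with probability at most $d\exp\{-\mu/(8R^2)\}$. ∎

## B Properties of $\hat\Sigma$ and $\hat\theta_{ij}$

### B.1 Consistency of $\hat\Sigma$

Let $\mathcal M$ be the set of PSD $m\times m$ matrices with diagonal entries at most one. The factor $1/|S|$ in $\langle\cdot,\cdot\rangle_S$ makes the next bound hold for every value of $m\alpha$.

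**Lemma 2.** *Let $z_i\in\mathbb R^m$ be supported on $S_i$. Suppose that $(S_i,z_i)$, $i\in I_1$, are i.i.d. given $F$, and that $E\sum_lz_{il}^4\lesssim m\alpha$. Then*
$$E\sup_{A\in\mathcal M}\Big|\sum_{i\in I_1}\big\{\langle A,z_iz_i'\rangle_{S_i}-E(\langle A,z_iz_i'\rangle_{S_i}\mid F)\big\}\Big|\lesssim m\sqrt{N_0}.$$

**Proof.** By symmetrization given $F$, it suffices to bound $E\sup_A|\sum_i\epsilon_i\langle A,z_iz_i'\rangle_{S_i}|$, where the $\epsilon_i$ are independent random signs. Rows with $z_i=0$ are omitted. The first sum in $\langle\cdot,\cdot\rangle_S$ contributes at most
$$\sum_lE\Big|\sum_i\epsilon_iz_{il}^2\Big|\le\Big(m\sum_{i,l}Ez_{il}^4\Big)^{1/2}\lesssim m\sqrt{N_0}.$$

The second sum equals $\operatorname{tr}(AB)$, where $B=\sum_i\epsilon_i|S_i|^{-1}z_iz_i'$. Grothendieck's inequality states that
$$\sup_{A\in\mathcal M}|\operatorname{tr}(AB)|\le2\max_{x,y\in\{\pm1\}^m}x'By$$
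(see Guédon and Vershynin, 2016). By polarization, the right side is at most $4\sup_{u\in[-1,1]^m}|u'Bu|$.

Put $\bar z_i=|S_i|^{-1}\sum_l|z_{il}|$. Then $|S_i|^{-1}(u'z_i)^2=\phi_i(\bar z_iu'z_i)$, where $\phi_i(y)=y^2/(|S_i|\bar z_i^2)$. On the relevant range $|y|\le|S_i|\bar z_i^2$, the function $\phi_i$ is 2-Lipschitz and vanishes at zero. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes such functions at the cost of twice the Lipschitz constant. Therefore
$$E\sup_u|u'Bu|\le4\sum_lE\Big|\sum_i\epsilon_i\bar z_iz_{il}\Big|\le4\Big(m\sum_iE\bar z_i^2\|z_i\|^2\Big)^{1/2}.$$
The claim follows because $\bar z_i^2\|z_i\|^2\le|S_i|^{-1}\|z_i\|^4\le\sum_lz_{il}^4$. ∎

**Lemma 3.** *If $T\to\infty$, then $E\|\hat\Sigma(X_i)-\Sigma_i\|_{S_i}^2=o(m\alpha)$ for $i\in I_3$.*

**Proof.** **Step 1: approximation by an element of $\mathcal C$.** In $\Sigma_i$, set to zero all rows and columns whose diagonal entry exceeds $T$. Take the conditional expectation of the result given $F$ and the cell of $X_i$. This defines an $F$-measurable $\bar\Sigma\in\mathcal C$. Put $\Delta=\bar\Sigma(X_i)-\Sigma_i$.

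Averaging over cells is a contraction in $L^4$ and converges to the identity on continuous functions with compact support. By density, it converges to the identity on $L^4$. Apply this for fixed $(F_1,F_2)$, and use dominated convergence for the integration over $(F_1,F_2)$ and for the truncation. This gives $E\Delta_{11}^4+E\Delta_{12}^4\to0$.

For $l\ne l'$, Assumption 1(iv) and (13) give
$$E(\xi_{il}\xi_{il'}/|S_i|\mid X_i,F)\le\alpha\,p(X_i)^3/(m-1).$$
Hence
$$E\|\Delta\|_{S_i}^2\le m\alpha\,E\{2p(X_i)\Delta_{11}^2+p(X_i)^3\Delta_{12}^2\}=o(m\alpha).$$

**Step 2: uniform convergence.** Up to a term free of $A$, the criterion (5) is
$$\sum_{i\in I_1}\big\{\|A(X_i)\|_{S_i}^2-2\langle A(X_i),\hat U_i\hat U_i'\rangle_{S_i}\big\}.$$
With Euclidean norms taken over $S_i$, we have
$$|\langle A(X_i),\hat U_i\hat U_i'-U_iU_i'\rangle_{S_i}|\le2T\|\hat U_i-U_i\|\,\|\hat U_i+U_i\|.$$
By Lemma 1(a) and the Cauchy–Schwarz inequality, for $I=I_1$ or $I_2$,
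$$E\sum_{i\in I}\|X_i\|^2\|\hat U_i-U_i\|\,\|\hat U_i+U_i\|\lesssim mN_0^{7/8}. \tag{14}$$
Thus replacing $\hat U$ by $U$ changes the criterion, uniformly over $\mathcal C$, by a quantity with mean $O(TmN_0^{7/8})$.

After this replacement, the mean of the criterion given $F$ is $n_0E(\|A(X_i)-\Sigma_i\|_{S_i}^2\mid F)$ plus a term free of $A$. We bound the deviation from the mean cell by cell, using Lemma 2. For the linear term, take $z_{il}=1\{X_i\in\text{cell}\}\xi_{il}U_{il}$ and note that $A/T\in\mathcal M$. For the quadratic term, take $z_{il}=1\{X_i\in\text{cell}\}\xi_{il}$ and note that $(A\circ A)/T^2\in\mathcal M$ by the Schur product theorem.

There are $(2T^2)^d+1$ cells. Comparing the criterion at $\hat\Sigma$ and at $\bar\Sigma$ gives
$$\frac{E\|\hat\Sigma(X_i)-\Sigma_i\|_{S_i}^2}{m\alpha}\le\frac{E\|\Delta\|_{S_i}^2}{m\alpha}+C\big(T^{2d+2}N_0^{-1/2}+TN_0^{-1/8}\big)\to0.\qquad∎$$

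### B.2 The regularization bias

Let $\theta_{ij}^t=(\Sigma_i[ij]+D_{ij}/t)^{-1}e_j$ and $\eta_t=\|\theta_{ij}^t-\theta_{ij}\|_i^2$. For $\vartheta$ supported on $\{j\}\cup S_{ij}$, put
$$q(\vartheta)=\vartheta'\Sigma_i\vartheta-2\vartheta(j)=\|\vartheta-\theta_{ij}\|_i^2-w_{ij}. \tag{15}$$

**Lemma 4.** *We have $\lim_{t\to\infty}\limsup_nE^\circ\|X_i\|^2\eta_t=0$. If $m\alpha\to\infty$, then also $E^\circ\|X_i\|^2(\sigma_{ij}^{-2}-w_{ij})\to0$.*

**Proof.** The vector $\theta_{ij}^t$ minimizes $q(\vartheta)+\vartheta'D_{ij}\vartheta/t$. Hence, for every $\vartheta$,
$$\eta_t\le q(\vartheta)+w_{ij}+\vartheta'D_{ij}\vartheta/t. \tag{16}$$
Taking $\vartheta=0$ gives $\eta_t\le\sigma_0^{-2}$. Taking $\vartheta=\theta_{ij}$ gives $\eta_t\le(1+s_{ij})/(t\sigma_0^4)$. Since $E^\circ\|X_i\|^2s_{ij}\lesssim m\alpha$, this proves the lemma when $m\alpha$ is bounded.

Now let $m\alpha\to\infty$, and condition on $(X_i,F_j)=(x,f)$. Let $\varphi(f)=g(x,\cdot,f)$, viewed in the separable Hilbert space $L^2(P_{L\mid X=x})$. Then $K_{ll'}(x)=\langle\varphi(F_l),\varphi(F_{l'})\rangle$.

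Let $\mathcal V$ be the closure of the linear space $\{E[b(F_l)\varphi(F_l)]:b\text{ bounded}\}$, where $l\ne j$. If $\psi\perp\mathcal V$, taking $b=\operatorname{sign}\langle\psi,\varphi\rangle$ shows that $\langle\psi,\varphi(F_l)\rangle=0$ almost surely. Applying this to a countable basis of $\mathcal V^\perp$ gives $\varphi(F_l)\in\mathcal V$ almost surely. Thus, for almost every $(x,f)$ and every $\epsilon>0$, there is a bounded $b$, free of $n$, such that
$$\|\varphi(f)-E[b(F_l)\varphi(F_l)]\|^2\le\epsilon.$$

For $l\ne j$ let $a_l=\xi_{il}b(F_l)/\{(m-1)\pi_{il}\}$, and take $\vartheta=\sigma_{ij}^{-2}(e_j-\sum_{l\ne j}a_le_l)$. Then
$$\Lambda:=q(\vartheta)+\sigma_{ij}^{-2}=\sigma_{ij}^{-4}\Big\{\Big\|\varphi(f)-\sum_{l\ne j}a_l\varphi(F_l)\Big\|^2+\sum_{l\ne j}a_l^2\sigma_{il}^2\Big\}.$$
The terms $a_l\varphi(F_l)$ are i.i.d., and their sum has mean $E[b(F_l)\varphi(F_l)]$. Also $\sum_{l\ne j}E(a_l^2\Sigma_{i,ll}\mid x,f)=O\{(m\alpha)^{-1}\}$, with a constant depending on $x$ and $b$. Hence
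$$\limsup_nE(\Lambda\mid x,f)\le\epsilon/\sigma_0^4.$$
Further, $\max_l|a_l|=O\{(m\alpha)^{-1}\}$ and $E(s_{ij}^2\mid x,f)=O\{(m\alpha)^2\}$. So $E(\vartheta'D_{ij}\vartheta\mid x,f)$ is bounded in $n$.

By (4), (15) and (16),
$$\eta_t\le\Lambda+\vartheta'D_{ij}\vartheta/t,\qquad 0\le\sigma_{ij}^{-2}-w_{ij}\le\Lambda.$$
As $\epsilon$ is arbitrary, both limits in the lemma hold conditionally on almost every $(x,f)$. Both $\eta_t$ and $\sigma_{ij}^{-2}-w_{ij}$ are at most $\sigma_0^{-2}$. We conclude by (9), the reverse Fatou lemma and dominated convergence. ∎

### B.3 Consistency of the selected weights

**Lemma 5.** *If $T\to\infty$, then $E^\circ\|X_i\|^2\|\hat\theta_{ij}-\theta_{ij}\|_i^2\to0$.*

**Proof.** **Step 1: fixed $t$.** Now let $\Delta=\hat\Sigma(X_i)-\Sigma_i$. We have
$$\|\tilde\Delta\|_F^2=\Delta_{jj}^2+\frac2{s_{ij}}\sum_{l\in S_{ij}}\Delta_{jl}^2+\frac1{s_{ij}^2}\sum_{l,l'\in S_{ij}}\Delta_{ll'}^2 ,$$
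where the last two terms are absent if $s_{ij}=0$. For $j\in S_i$ we have $s_{ij}=|S_i|-1$, so the sum of this expression over $j\in S_i$ is at most $8\|\Delta\|_{S_i}^2$. Exchangeability and Lemma 3 give $E^\circ\|\tilde\Delta\|_F^2\to0$.

By (11) and the resolvent identity,
$$\|D_{ij}^{1/2}(\hat\theta_{ij}^{\,t}-\theta_{ij}^t)\|\le(2t)\wedge(t^2\|\tilde\Delta\|_F).$$
Consequently,
$$\|\hat\theta_{ij}^{\,t}-\theta_{ij}^t\|_i^2\le2t^3\operatorname{tr}(\tilde\Sigma_i)\|\tilde\Delta\|_F,\qquad\operatorname{tr}(\tilde\Sigma_i)=\Sigma_{i,jj}+\operatorname{av}_{ij}(\Sigma_{i,ll}).$$
By (10), $E^\circ\|X_i\|^4\{\operatorname{tr}(\tilde\Sigma_i)\}^2\lesssim1$. The Cauchy–Schwarz inequality and Lemma 4 yield
$$\lim_{t\to\infty}\limsup_nE^\circ\|X_i\|^2\|\hat\theta_{ij}^{\,t}-\theta_{ij}\|_i^2=0. \tag{17}$$

**Step 2: the choice of $t$.** Let $\mathcal T_1$ be generated by $F$ and the rows in $I_1$. For $i\notin I_1$, define
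$$\mathcal R(t)=(m\alpha)^{-1}E\Big(\|X_i\|^2\sum_{j\in S_i}\|\hat\theta_{ij}^{\,t}-\theta_{ij}\|_i^2\,\Big|\,\mathcal T_1\Big).$$
Let $\hat M(t)$ be (6) divided by $mN_0$, and let $M(t)$ be the same quantity with $U$ in place of $\hat U$. By (15), $E\{M(t)\mid\mathcal T_1\}$ equals $\mathcal R(t)$ plus a term free of $t$.

By (10) and (12), $\sum_{j\in S_i}(\hat\theta_{ij}^{\,t\,\prime}z)^2\le2T^2\sum_{l\in S_i}z_l^2$ for every $z$. Applying this to $z=\hat U_i\pm U_i$ and using (14) gives
$$E|\hat M(t)-M(t)|\lesssim T^2N_0^{-1/8}.$$
The row summands of $mN_0M(t)$ are i.i.d. given $\mathcal T_1$. Their absolute values are at most $2T^2\|X_i\|^2\sum_{l\in S_i}(1+U_{il}^2)$, so their second moments are $O\{T^4(m\alpha+m^2\alpha^2)\}$. Hence $E\operatorname{var}\{M(t)\mid\mathcal T_1\}\lesssim T^4/N_0$.

Summing the two error bounds over the $T$ candidates gives, for each $t\le T$,
$$E\mathcal R(\hat t)\le E\mathcal R(t)+CT^3N_0^{-1/8}.$$
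By exchangeability, $E\mathcal R(\hat t)$ is the expectation in the lemma and $E\mathcal R(t)$ is the one in (17). Let $n\to\infty$ and then $t\to\infty$. ∎

## C Proofs of Theorems 1 and 2 and Corollary 1

Since $\hat U_{ij}=U_{ij}-X_i'(\hat\beta_j-\beta_j)$, equation (7) gives the decomposition
$$\hat J_j(\tilde\beta_j-\beta_j)=\sum_{i\in I_3}\xi_{ij}X_i\hat\theta_{ij}'U_i-R_j, \tag{18}$$
where
$$R_j=\sum_{i\in I_3}\xi_{ij}X_i\sum_{l\in S_{ij}}\hat\theta_{ij}(l)(U_{il}-\hat U_{il}).$$

### C.1 Auxiliary results

**Lemma 6.** *Let $\bar J=\alpha^{-1}E(\xi_{ij}w_{ij}X_iX_i'\mid F)$. Then $\|\bar J\|\lesssim1$, $\|\bar J^{-1}\|=O_P(1)$ and $J_j/N-\bar J=o_P(1)$. If $T\to\infty$, then also*
$$\hat J_j-J_j=o_P(N),\qquad\sum_{i\in I_3}\xi_{ij}X_i\hat\theta_{ij}'U_i-\sum_{i=1}^n\xi_{ij}X_i\theta_{ij}'U_i=o_P(\sqrt N).$$

**Proof.** By (4),
$$E\big[X_iX_i'/\{p(X_i)\Sigma_{i,jj}\}\mid F_j\big]\preceq\bar J\preceq\sigma_0^{-2}E\{p(X_i)X_iX_i'\}.$$
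The left side is almost surely positive definite and does not depend on $n$. The entries of $J_j/N$ have variance $O(1/N)$ given $F$. This proves the first three claims.

The rows in $I_1\cup I_2$ contribute $O_P(N_0)$ to $J_j$ and $O_P(\sqrt{N_0})$ to the last sum, and $N_0=o(N)$. For the rows in $I_3$, conditional independence and Lemma 5 give
$$E\Big\|\sum_{i\in I_3}\xi_{ij}X_i(\hat\theta_{ij}-\theta_{ij})'U_i\Big\|^2\le NE^\circ\|X_i\|^2\|\hat\theta_{ij}-\theta_{ij}\|_i^2=o(N).$$
The claim for $\hat J_j$ follows from Lemma 5 and $|\hat w_{ij}-w_{ij}|\le\sigma_0^{-1}\|\hat\theta_{ij}-\theta_{ij}\|_i$. ∎

The next lemma bounds the cost of estimating the other $m-1$ coefficient vectors. It allows some of their designs to be singular.

**Lemma 7.** *Let $\delta_l=\chi_lQ_l^{-1}\sum_{i\in I_3}\xi_{il}X_iU_{il}$, read as zero if $\chi_l=0$. Let $R_j^*=\sum_{l\ne j}G_{jl}\delta_l$. Then*
$$E\|R_j-R_j^*\|\to0,\qquad E\|R_j^*\|^2\lesssim T^2(1+N\alpha).$$

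**Proof.** **Step 1: columns with $\chi_l=0$.** The difference $R_j-R_j^*$ collects these columns. By (12) and (10),
$$E\|R_j-R_j^*\|\lesssim NT\{E^\circ(1-\chi_j)(U_{ij}-\hat U_{ij})^2\}^{1/2}.$$
A projection does not increase the norm, and the rows in $I_3$ are exchangeable. So the expression in braces is at most $E^\circ(1-\chi_j)U_{ij}^2$, which is $O(e^{-cN})$ by Lemma 1(b).

**Step 2: the remaining columns.** Write $R_j^*=\sum_{i\in I_3}R_{ji}$, where
$$R_{ji}=\sum_{l\ne j}G_{jl}\chi_lQ_l^{-1}\xi_{il}X_iU_{il}.$$
These terms are independent and centered given $\mathcal G$. Moreover,
$$c_0N\|R_{ji}\|\le\sum_{k\in I_3}\sum_{l\ne j}a_{kl}y_{il},\qquad a_{kl}=\xi_{kj}\|X_k\|^2|\hat\theta_{kj}(l)|,\quad y_{il}=\xi_{il}\|X_i\||U_{il}|.$$
By (12) and (10), the term $k=i$ has second moment $O(\alpha T^2)$.

Let $u_l^2=E\{p(X_i)^2\|X_i\|^2U_{il}^2\mid F_l\}$. Then
$$E(y_{il}^2\mid\mathcal T)\le\alpha u_l^2,\qquad E(y_{il}y_{il'}\mid\mathcal T)\le\alpha^2u_lu_{l'}\quad(l\ne l').$$
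Put $b_{kl}=a_{kl}u_l$ and $B_k=\sum_{l\ne j}b_{kl}$. Row $i$ is independent of the other rows given $\mathcal T$, so
$$E\Big(\sum_{k\ne i}\sum_{l\ne j}a_{kl}y_{il}\Big)^2\le\alpha\sum_{l\ne j}E\Big(\sum_{k\ne i}b_{kl}\Big)^2+\alpha^2E\Big(\sum_{k\ne i}B_k\Big)^2. \tag{19}$$
Again by (12) and (10), $\sum_{l\ne j}Eb_{kl}^2\le EB_k^2\lesssim\alpha T^2$.

Suppose that at most $n$ variables $Z_k$ are i.i.d. given $\mathcal T$, with $P(Z_k\ne0\mid\mathcal T)\le q$. The Cauchy–Schwarz inequality gives $\{E(Z_k\mid\mathcal T)\}^2\le qE(Z_k^2\mid\mathcal T)$, and therefore
$$E\Big(\sum_kZ_k\Big)^2\le(n+n^2q)EZ_k^2.$$
For $b_{kl}$ we may take $q=C\alpha^2$, because it vanishes unless $\xi_{kj}\xi_{kl}=1$. For $B_k$ we may take $q=C\alpha$. Hence (19) is $O\{\alpha T^2(N+N^2\alpha)\}$. Dividing by $N^2$ and summing over $i$ proves the lemma. ∎

### C.2 Proof of Theorem 1

Since $T^2/N+\alpha T^2\to0$, Lemma 7 gives $R_j=o_P(\sqrt N)$. The representation and the claims about $J_j$ and $\hat J_j$ now follow from (18) and Lemma 6.

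Given $F$, the vectors $\xi_{ij}X_i\theta_{ij}'U_i$ are i.i.d. and centered. Their covariance is $\alpha\bar J$, because $\theta_{ij}'\Sigma_i\theta_{ij}=w_{ij}$.

To check the Lindeberg condition, put $Z=\|X_i\||\theta_{ij}'U_i|$ and $Z_t=\|X_i\||\theta_{ij}^{t\,\prime}U_i|$. By (12) and (10), $E^\circ Z_t^4\lesssim t^4$. Also $E^\circ(Z-Z_t)^2\le E^\circ\|X_i\|^2\eta_t$. For every $y>0$,
$$Z^21\{Z>2y\}\le4Z_t^21\{Z_t>y\}+4(Z-Z_t)^2 .$$
Take $y=\epsilon\sqrt N$, let $n\to\infty$ and then $t\to\infty$. Lemma 4 gives $E^\circ Z^21\{Z>2\epsilon\sqrt N\}\to0$ for each $\epsilon>0$.

Thus the Lindeberg condition holds given $F$, in probability. The law of $(N\bar J)^{-1/2}\sum_i\xi_{ij}X_i\theta_{ij}'U_i$ given $F$ therefore converges in probability to $\mathcal N(0,I_d)$. Lemma 6 completes the proof. ∎

### C.3 Proof of Theorem 2

**Step 1: the first term.** Since $E(\varepsilon_{ij}\theta_{ij}'U_i\mid X,\Xi,F)=w_{ij}\sigma_{ij}^2$, we have
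$$E\{(\theta_{ij}'U_i-\sigma_{ij}^{-2}\varepsilon_{ij})^2\mid X,\Xi,F\}=\sigma_{ij}^{-2}-w_{ij}.$$
By Lemma 4,
$$\sum_{i=1}^n\xi_{ij}X_i(\theta_{ij}'U_i-\sigma_{ij}^{-2}\varepsilon_{ij})=o_P(\sqrt N),\qquad\bar J-\alpha^{-1}E(\pi_{ij}\sigma_{ij}^{-2}X_iX_i'\mid F_j)=o_P(1).$$
Together with Lemma 6, this identifies $\hat J_j^{-1}\sum_{i\in I_3}\xi_{ij}X_i\hat\theta_{ij}'U_i$ with the first term of the theorem, up to $o_P(N^{-1/2})$. The second term of the theorem is $O_P(n^{-1/2})$. It is negligible when $\alpha\to0$, so the proof is complete under the conditions of Theorem 1.

**Step 2: the second term under Assumption 2.** Write $\pi_k=\pi_{kl}$, and put
$$\bar Q=|I_3|E\pi_kX_kX_k'\succeq cNI_d,\qquad\mu=\bar Q^{-1}\sum_{k\in I_3}\pi_kX_k\Gamma_{kj}.$$
Since $n_0=o(n)$, $\mu$ differs from the second term of the theorem by $o_P(n^{-1/2})$. By (18) and Lemma 7, it suffices to prove $R_j^*+\hat J_j\mu=o_P(\sqrt N)$. This follows from
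$$E^\circ\|X_i\|^2\Big\|\sum_{l\ne j}\hat\theta_{ij}(l)\delta_l+\hat w_{ij}\mu\Big\|=o(N^{-1/2}). \tag{20}$$

Fix $i$. With sums over $k\in I_3\setminus\{i\}$, define
$$\mu_l=\bar Q^{-1}\sum_k\pi_kX_k\Gamma_{kl},\qquad\gamma_l=\bar Q^{-1}\sum_kX_k(\xi_{kl}U_{kl}-\pi_k\Gamma_{kl}),\qquad r_l=\delta_l-\mu_l-\gamma_l .$$
The vector in (20) equals
$$\sum_l\hat\theta_{ij}(l)\mu_l+\sum_{l\ne j}\hat\theta_{ij}(l)\gamma_l+\sum_{l\ne j}\hat\theta_{ij}(l)r_l+\hat w_{ij}\bar Q^{-1}\pi_iX_i\Gamma_{ij}.$$
The last term contributes $O(T/N)$ to (20). We treat the other three in turn.

*First sum.* Condition on $\mathcal T$ and row $i$. By Assumption 2, the second moment of the sum is at most $CN^{-1}p(X_i)\hat\theta_{ij}'K(X_i)\hat\theta_{ij}$. We have
$$\theta_{ij}'K(X_i)\theta_{ij}\le w_{ij}-w_{ij}^2\sigma_{ij}^2\le\sigma_{ij}^{-2}-w_{ij},$$
so that
$$\hat\theta_{ij}'K(X_i)\hat\theta_{ij}\le2\|\hat\theta_{ij}-\theta_{ij}\|_i^2+2(\sigma_{ij}^{-2}-w_{ij}).$$
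Lemmas 4 and 5 and the Cauchy–Schwarz inequality show that the contribution is $o(N^{-1/2})$.

*Second sum.* The variables $\xi_{kl}U_{kl}-\pi_k\Gamma_{kl}$ are independent and centered given $(X,L,F)$. With $u_l$ as in Lemma 7, (11) bounds the second moment of the sum, given $\mathcal T$ and row $i$, by
$$\frac CN\sum_{l\ne j}\hat\theta_{ij}(l)^2u_l^2\le\frac{CT^2}{Ns_{ij}}\max_{l\in S_{ij}}u_l^2\le\frac{CT^2}N\Big\{\frac{\operatorname{av}_{ij}(u_l^4)}{s_{ij}}\Big\}^{1/2}$$
when $s_{ij}\ge1$. The sum vanishes otherwise. By (10) and (13), the $E^\circ$-expectation of this bound is $O\{N^{-1}T^2(m\alpha)^{-1/2}\}=o(N^{-1})$. So this contribution is also $o(N^{-1/2})$.

*Third sum.* We have
$$r_j=(\chi_jQ_j^{-1}-\bar Q^{-1})\sum_{k\in I_3}\xi_{kj}X_kU_{kj}+\bar Q^{-1}\xi_{ij}X_iU_{ij}$$
and
$$\|\chi_jQ_j^{-1}-\bar Q^{-1}\|\lesssim N^{-2}\|Q_j-\bar Q\|+N^{-1}(1-\chi_j).$$
Both $Q_j-\bar Q$ and $\sum_k\xi_{kj}X_kU_{kj}$ are sums of centered terms that are independent given $F_j$. Separating row $i$ and expanding shows that their fourth $E^\circ$-moments are $O(N^2)$. With Lemma 1(b), this gives $E^\circ\|r_j\|^2\lesssim N^{-2}$. By (12) and (10), the contribution is $O(T/N)$.

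This proves (20). ∎

### C.4 Proof of Corollary 1

By (12), (10) and Lemma 1(a),
$$E^\circ\Big\{\sum_{l\in S_{ij}}\hat\theta_{ij}(l)(\hat U_{il}-U_{il})\Big\}^2\lesssim T^2N^{-1/4}.$$
By Lemma 5, $(\hat\theta_{ij}-\theta_{ij})'U_i$ and $\hat w_{ij}-w_{ij}$ also tend to zero in $E^\circ$-mean square. None of these three variables involves $v_{ij}$, so (9) shows that they are $o_P(1)$.

It follows that $\hat w_{ij}\tilde\Gamma_{ij}-w_{ij}P_{ij}=o_P(1)$. Since $1/w_{ij}$ and $P_{ij}$ are $O_P(1)$, the first two claims hold. In the Gaussian case, $w_{ij}^{1/2}(U_{ij}-P_{ij})$ is exactly standard normal. The last claim then follows from $\tilde\beta_j-\beta_j=o_P(1)$. ∎

## D Proof of The Efficiency Bound

**Proof of Theorem 3.** Condition on $(X,\Xi,F)$, whose law does not depend on $\beta$, and treat $\beta_l$, $l\ne j$, as known. The observed responses then follow a linear model in $\beta_j$ with known covariance and information matrix $J_j$. Part (a) is the Gauss–Markov theorem for this model.

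For (b), give $\beta_j$ the prior $\mathcal N(b,\rho_nN^{-1}I_d)$. It puts mass $1-o(1)$ on the ball in the statement. The posterior is normal with covariance $(J_j+N\rho_n^{-1}I_d)^{-1}$. Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. So the prior average of the probability in the statement is at most
$$E\Big[2\Phi\Big(z\Big\{\frac{a'J_j^{-1}a}{a'(J_j+N\rho_n^{-1}I_d)^{-1}a}\Big\}^{1/2}\Big)-1\Big],$$
where the integrand is read as one if $J_j$ is singular. The ratio tends to one in probability by Lemma 6, which proves the bound. Attainment follows from Theorem 1 and the central limit theorem given $F$ in its proof.

For (c), column $j$ is entirely unobserved with probability at least $\{1-\alpha Ep(X_i)\}^n$. This is bounded away from zero for large $n$ when $n\alpha$ is bounded. On that event the data do not depend on $\beta_j$. ∎

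## E Proof of The Inference Results on $\beta$

We use the following known results. Here $Z_i\in\mathbb R^M$ are at most $n$ independent centered vectors, and we may assume $M\ge3$ by repeating coordinates.

* **Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1, rescaled). Suppose that $\sum_iEZ_{ik}^2=1$, $\sum_iEZ_{ik}^4\le\nu^2$ and $E\exp(|Z_{ik}|/\nu)\le2$ for all $i,k$. On hyperrectangles, the law of $\sum_iZ_i$ differs from the centered Gaussian law with the same covariance by at most $C\{\nu^2\log^7(Mn)\}^{1/6}$.
* **Comparison and anti-concentration** (Chernozhukov et al., 2015, Theorem 2 and Corollary 1). Consider centered Gaussian vectors in $\mathbb R^M$ with unit variances. If two covariance matrices differ entrywise by at most $\epsilon$, the Kolmogorov distance between the maxima is at most $C\epsilon^{1/3}\{1\vee\log(M/\epsilon)\}^{2/3}$. The maximum falls in any given interval of length $\epsilon$ with probability at most $C\epsilon\{1\vee\log(M/\epsilon)\}^{1/2}$. Maxima of absolute values are covered by doubling the dimension.

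Symmetrization and Hoeffding's inequality also give
$$E\max_k\Big|\sum_iZ_{ik}\Big|\le C\sqrt{\log M}\,E\max_k\Big(\sum_iZ_{ik}^2\Big)^{1/2}. \tag{21}$$

**Proof of Theorem 4.** Put $\ell=\log(nm)$ and $U_*=\max_{i\in I_3,\,l\le m}|U_{il}|$. All sums over $i$ run over $I_3$.

**Step 1: a good event.** With probability tending to one, for all $i$ and $l$,
$$Q_l\succeq c_0NI_d,\qquad\|X_i\|^2\le C\ell,\qquad\operatorname{tr}Q_l\le CN,\qquad E(e^{cU_*}\mid\mathcal G)\le(nm)^2 .$$
The first bound follows from Lemma 1(b), the second from the sub-Gaussian tail, and the third from Bernstein's inequality after truncating $\|X_i\|^2$ at $C\ell$. Each is combined with a union bound. The fourth follows from Markov's inequality.

We condition on $\mathcal G$ and work on this event. By Jensen's inequality, $E\exp\{U_*/(C\ell)\}\le2$ for $C$ large.

**Step 2: bounds on the coefficients.** By (12), $\hat J_j\succeq Q_j/(T+1)$ and $\sum_{l\ne j}\|G_{jl}\|\le T\operatorname{tr}Q_j$. Therefore
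$$b_{ij}:=\sum_{l\in S_i}\|\Psi_{ijl}\|\lesssim\frac TN\|X_i\|\Big(T\xi_{ij}+\frac1N\sum_{l\ne j}\xi_{il}\|G_{jl}\|\Big).$$
This gives $b_{ij}\lesssim T^2\|X_i\|/N$ and $\sum_ib_{ij}\|X_i\|\lesssim T^2$. Hence, uniformly in $j$,
$$\max_ib_{ij}\lesssim T^2\sqrt\ell/N,\qquad\sum_ib_{ij}^2\lesssim T^4/N,\qquad\sum_ib_{ij}^4\lesssim T^8\ell/N^3. \tag{22}$$

Let $\tau_{j,a}^2=\sum_i\operatorname{var}(a'\omega_{ij})$. Since $\sum_i\Psi_{ijj}X_i'=I_d$ and $\Psi_{ijj}=0$ when $\xi_{ij}=0$, the Cauchy–Schwarz inequality gives
$$\tau_{j,a}^2\ge\sigma_0^2\sum_i(a'\Psi_{ijj})^2\ge\sigma_0^2/(a'Q_ja)\gtrsim1/N .$$

**Step 3: Gaussian approximation.** For $k=(j,a)\in\mathcal A$, put $Z_{ik}=a'\omega_{ij}/\tau_{j,a}$. Then $|Z_{ik}|\lesssim\sqrt Nb_{ij}U_*$. By (22), the conditions of the Gaussian approximation hold with
$$\nu^2=CT^8\ell^5/N=o(\ell^{-7}).$$
Let $\Omega$ be the covariance matrix of $\sum_iZ_i$, and let $W^0$ be the largest absolute entry of a $\mathcal N(0,\Omega)$ vector. The Kolmogorov distance between $\max_k|\sum_iZ_{ik}|$ and $W^0$ is $o(1)$. In particular, this maximum is $O_P(\sqrt\ell)$.

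**Step 4: covariance estimation.** By (21) and (22),
$$E\max_{k,k'}\Big|\sum_iZ_{ik}Z_{ik'}-\Omega_{kk'}\Big|\lesssim\nu\sqrt\ell,\qquad E\max_l\|\hat\beta_l-\beta_l\|\lesssim\ell^{3/2}/\sqrt N .$$
Let $\hat Z_{ik}=a'\hat\omega_{ij}/\tau_{j,a}$. Since $\hat U_{il}-U_{il}=-X_i'(\hat\beta_l-\beta_l)$,
$$\max_k\sum_i(\hat Z_{ik}-Z_{ik})^2\lesssim T^4\ell\max_l\|\hat\beta_l-\beta_l\|^2=O_P(\nu^2).$$
It follows that
$$\max_{k,k'}\Big|\sum_i\hat Z_{ik}\hat Z_{ik'}-\Omega_{kk'}\Big|=O_P(\nu\sqrt\ell)=o_P(\ell^{-3}).$$
Thus $\max_{(j,a)\in\mathcal A}|\hat\tau_{j,a}/\tau_{j,a}-1|=o_P(\ell^{-3})$. The correlation matrix underlying $W^*$ is also entrywise within $o_P(\ell^{-3})$ of $\Omega$.

**Step 5: conclusion.** Under $H_0$, (8) and Steps 3 and 4 give $W=\max_k|\sum_iZ_{ik}|+o_P(\ell^{-5/2})$. By anti-concentration, the law of $W$ given $\mathcal G$ is within Kolmogorov distance $o_P(1)$ of that of $W^0$. By the comparison inequality, so is the law of $W^*$ given the data. The distribution function of $W^0$ is continuous and $\mathcal G$-measurable, so the rejection probability tends to $u$. ∎
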